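\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cO}{{\cal O}}

\title{Lower complexity bounds for deterministic derivative-free algorithms\\
and the near-optimality of linesearch-type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate search and linesearch-type derivative-free algorithms find a point with gradient norm at
most $\epsilon$ in $\cO(n^2\ell\Delta\epsilon^{-2})$ function evaluations. Here $n$ is the dimension,
$\Delta$ bounds the initial optimality gap, and $\ell$ bounds the coordinate-wise Lipschitz constants
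of the gradient. We prove that \emph{every} deterministic algorithm needs
$\Omega(n^2\ell\Delta\epsilon^{-2}/\log n)$ evaluations in the worst case, even if each evaluation
also returns an exact directional derivative. For randomized algorithms we prove that the complexity
is $\Theta(n\ell\Delta\epsilon^{-2})$. Both results hold for all large $n$ and for accuracies down to
exponentially small in $n$. On this class of functions, linesearch-type methods are therefore optimal
among deterministic algorithms up to a factor $\log n$, and randomization saves a factor of almost $n$.
\end{abstract}

\noindent{\bf AMS classification:} 90C56, 90C60

\section{Introduction}

We study the problem
\begin{equation}\tag{P}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is smooth, possibly non-convex, and accessible only through its values. The goal is a point
with $\|\nabla f(x)\|\le\epsilon$, and the cost of an algorithm is the number of evaluations it makes.

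Vicente \cite{vicente} proved that direct search with sufficient decrease has cost
$\cO(n^2\epsilon^{-2})$. Dodangeh, Vicente and Zhang \cite{dvz} showed that no choice of positive
spanning set improves the factor $n^2$ in that estimate. For linesearch-type methods \cite{ls}, Brilli,
Kimiaei, Liuzzi and Lucidi \cite{bkll} obtained $\cO(n^3\epsilon^{-2})$ for their Linesearch Algorithm
Model (LAM), and outlined a modified LAM that recovers $\cO(n^2\epsilon^{-2})$. The latter bound is
proved for a related method in \cite{bcll}. With random directions, $\cO(n\epsilon^{-2})$ evaluations
suffice \cite{grvz}. All these results concern upper bounds for particular algorithms. They do not say
whether the second factor $n$ comes from the design of the methods or from their being deterministic.

To ask this precisely one must fix the class of functions. Methods that explore the coordinate
directions from a common point need only a Lipschitz constant $\ell$ for each partial derivative along
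its own axis. This is visible in \cite{bcll} at unsuccessful iterations, and the same constant governs
randomized coordinate descent \cite{nesterov}. We determine the complexity of this class up to a
logarithm. Let $f(x_0)-\inf f\le\Delta$, let $n$ be large, and let $\ell\Delta/\epsilon^2$ lie between
$1$ and $2^{\kappa n/2}$, where $\kappa>0$ is an absolute constant. Then the best worst case cost is
\[
\begin{array}{ll}
\Omega\Big(\dfrac{n^2\ell\Delta}{\epsilon^2\log n}\Big)\ \mbox{ and }\
\cO\Big(\dfrac{n^2\ell\Delta}{\epsilon^2}\Big) & \mbox{for deterministic algorithms,}\\[3mm]
\Theta\Big(\dfrac{n\ell\Delta}{\epsilon^2}\Big) & \mbox{for randomized algorithms.}
\end{array}
\]
The deterministic upper bound is attained by the modified LAM. The lower bound places no restriction
on the trial points, so it covers model-based methods, finite differences and quasi-random directions.
It also covers coordinate descent with exact partial derivatives and any deterministic selection rule.
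If $\nabla f$ is moreover $L$-Lipschitz, the deterministic complexity is
$n\min\{L,n\ell\}\Delta/\epsilon^2$, again up to a factor $\log n$.

The closest work is that of Peng, Tang and Jia \cite{ptj}, who study the price of determinism in
zeroth-order optimization under a different hypothesis, a small curvature trace. Sun and Ye
\cite{sunye} separated one deterministic rule, the cyclic one, from randomized coordinate descent on
convex quadratics. Kerger \cite{kerger} proved a nearly quadratic evaluation lower bound for nonsmooth
convex minimization. Lower bounds for stationarity are known in high dimension \cite{cdhs} and in fixed
dimension \cite{vavasis,fixeddim}. They allow gradient queries, of which $\cO(n\ell\Delta/\epsilon^2)$
suffice on our class, so they cannot give a second factor $n$.

We use the classical resisting oracle \cite{ny}, which hides a direction orthogonal to the queries. We
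also borrow smooth gates and a confining term from Carmon, Duchi, Hinder and Sidford \cite{cdhs}. One
hidden direction delays an algorithm by a number of queries proportional to $n$. The difficulty is to
repeat this delay far more than $n$ times. The directions can then no longer be mutually orthogonal,
and their curvatures must not add up along any axis. Our main tool is a binary tree of gates in which
at most one hidden direction is active at each point.

Section \ref{sec:algo} recalls the modified LAM and defines the class of competing algorithms.
Section \ref{sec:upper} gives the upper bounds. The hard functions are built in Section \ref{sec:hard}
and the lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:concl} discusses what
remains open.

\section{Linesearch-type algorithms and general algorithms}\label{sec:algo}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e^i$ for the $i$-th coordinate vector, and
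$\nabla_if$ for the $i$-th partial derivative.

\begin{ass}\label{ass}
The function $f$ is continuously differentiable, $f(x_0)-\inf f\le\Delta$, and
\[
|\nabla_if(x+te^i)-\nabla_if(x)|\le\ell|t|\qquad\mbox{for all }x\in\R^n,\ t\in\R,\ i=1,\dots,n.
\]
\end{ass}

We take $x_0=0$. For $L\in(0,\infty]$, let $\cF(\ell,L,\Delta)$ be the class of functions that satisfy
Assumption \ref{ass} and have an $L$-Lipschitz gradient. For $L=\infty$ the last requirement is void.

The following algorithm is from \cite[Section 5]{bkll}. The two linesearches of that paper are merged
into one procedure.

\medskip
\noindent\framebox[\textwidth]{\parbox{0.95\textwidth}{
\medskip\centerline{\bf Modified LAM}\medskip
{\bf Data.} $c,\theta\in(0,1)$, $x_0\in\R^n$, and $\tilde\alpha_0^i>0$, $d_0^i=e^i$ for $i=1,\dots,n$.

{\bf For} $k=0,1,\dots$

\qquad Let $A_k=\max_i\tilde\alpha_k^i$.

\qquad {\bf For} $i=1,\dots,n$

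\qquad\qquad Let $\bar\alpha_k^i=\max\{\tilde\alpha_k^i,cA_k\}$ and
$(\alpha_k^i,d_{k+1}^i)=\mbox{\tt DF-Linesearch}(\bar\alpha_k^i,x_k,d_k^i)$.

\qquad\qquad Let $\tilde\alpha_{k+1}^i=\theta\bar\alpha_k^i$ if $\alpha_k^i=0$, and
$\tilde\alpha_{k+1}^i=\alpha_k^i$ otherwise.

\qquad Let $x_{k+1}$ be a point of least value among $x_k+\alpha_k^id_{k+1}^i$, $i=1,\dots,n$.
\medskip}}

\medskip
\noindent\framebox[\textwidth]{\parbox{0.95\textwidth}{
\medskip\centerline{{\bf DF-Linesearch} $(\bar\alpha,y,d)$}\medskip
{\bf Data.} $\gamma>0$, $\delta\in(0,1)$.

{\bf Step 1.} Test $f(y+\bar\alpha\hat d)\le f(y)-\gamma\bar\alpha^2$ for $\hat d=d$ and, if needed,
for $\hat d=-d$. If both tests fail, return $(0,d)$. Otherwise keep the successful $\hat d$ and let
$\alpha=\bar\alpha$.

{\bf Step 2.} While $f(y+(\alpha/\delta)\hat d)\le f(y+\beta\hat d)-\gamma(\alpha/\delta-\beta)^2$,
replace $\alpha$ by $\alpha/\delta$. Here $\beta=0$ in the standard version and $\beta=\alpha$ in the
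new version.

{\bf Step 3.} Return $(\alpha,\hat d)$.
\medskip}}

\medskip
We compare this method with arbitrary algorithms. For an integer $q\ge0$, a \emph{$q$-query} consists
of a point $x$ and directions $d^1,\dots,d^q$. Its answer is the list of exact real numbers
\[
f(x),\quad \nabla f(x)^Td^1,\ \dots,\ \nabla f(x)^Td^q .
\]
Thus $q=0$ is the derivative-free setting, $q=1$ includes coordinate descent, and $q=n$ gives the whole
gradient. A \emph{deterministic algorithm} is any rule that maps each finite list of answers to the
next query. It may depend on $n,\ell,L,\Delta,\epsilon$. A \emph{randomized algorithm} is a random
choice of such a rule.

We denote by $N_\epsilon(\cA,f)$ the index of the first query of $\cA$ whose point satisfies
$\|\nabla f(x)\|\le\epsilon$. An algorithm that stops is regarded as querying its output forever. Our
lower bounds therefore apply even if the algorithm is not required to recognize a solution.

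\section{Upper complexity bounds}\label{sec:upper}

The arguments in this section are standard, and those for the modified LAM adapt \cite{bkll}. We give
them to make the role of $\ell$ explicit.

In both linesearches, every step $\alpha>0$ that has been accepted satisfies
\begin{equation}\label{dec}
f(y+\alpha\hat d)\le f(y)-\gamma(1-\delta)^2\alpha^2 .
\end{equation}
For the new version, this is the decrease required by the last successful test, and earlier tests have
only lowered the value. Since $f$ is bounded below, Step 2 terminates.

\begin{proposition}\label{gradbound}
Under Assumption \ref{ass}, the modified LAM satisfies, for every $k$,
\[
\|\nabla f(x_k)\|\le\sqrt n\,\frac{\gamma+\ell}{\min\{\theta,\delta\}}\,A_{k+1}.
\]
\end{proposition}

\begin{proof}
Fix $i$ and let $\varphi(t)=f(x_k+td_{k+1}^i)$, so that $\varphi'$ is $\ell$-Lipschitz.

\underline{Case (i): $\alpha_k^i=0$}. Write $\bar\alpha=\bar\alpha_k^i$. By the two failed tests and the
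mean value theorem, $\varphi'>-\gamma\bar\alpha$ somewhere in $(0,\bar\alpha)$ and
$\varphi'<\gamma\bar\alpha$ somewhere in $(-\bar\alpha,0)$. Hence
$|\varphi'(0)|\le(\gamma+\ell)\bar\alpha=(\gamma+\ell)\tilde\alpha_{k+1}^i/\theta$.

\underline{Case (ii): $\alpha=\alpha_k^i>0$}. From $\varphi(\alpha)<\varphi(0)$ we get
$\varphi'(0)\le\ell\alpha$. The failed test in Step 2 shows that $\varphi'>-\gamma\alpha/\delta$
somewhere in $(0,\alpha/\delta)$. Hence $|\varphi'(0)|\le(\gamma+\ell)\tilde\alpha_{k+1}^i/\delta$.

Summing the squares over $i$ gives the result.
\end{proof}

\begin{proposition}\label{upperLAM}
Let Assumption \ref{ass} hold, and run the modified LAM with either linesearch, $\gamma=\ell$ and
$A_0=\sqrt{\Delta/\ell}$. Then $\|\nabla f(x_k)\|>\epsilon$ for $\cO(n\ell\Delta/\epsilon^2)$ indices
$k$ in total, and
\[
N_\epsilon\le1+\cO(n^2\ell\Delta/\epsilon^2).
\]
The implied constants depend only on $c,\theta,\delta$.
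\end{proposition}

\begin{proof}
We have $\theta A_k\le A_{k+1}\le\max\{\theta A_k,\max_i\alpha_k^i\}$. By (\ref{dec}) and the choice of
$x_{k+1}$,
\[
A_{k+1}^2\le\theta^2A_k^2+\frac{f(x_k)-f(x_{k+1})}{\gamma(1-\delta)^2}.
\]
Summing over $k$ gives
\begin{equation}\label{sumA}
(1-\theta^2)\sum_{k\ge1}A_k^2\le A_0^2+\frac{\Delta}{\gamma(1-\delta)^2}=\cO(\Delta/\ell).
\end{equation}
By Proposition \ref{gradbound}, $\sum_k\|\nabla f(x_k)\|^2=\cO(n\ell\Delta)$, which proves the first
claim.

A linesearch with $h$ expansions makes at most $h+3$ evaluations. At iteration $k$ we have
$\delta^{-h}\le A_{k+1}/(c\theta A_k)$, whether or not the linesearch succeeds. The logarithms
telescope, so the first $K\ge1$ iterations cost at most
\[
n\left(3K+\frac{K\log(1/(c\theta))+\log(A_K/A_0)}{\log(1/\delta)}\right)
\]
evaluations besides $f(x_0)$. This is $\cO(nK)$, because $A_K=\cO(A_0)$ by (\ref{sumA}). Now let $K$ be
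the first index with $\|\nabla f(x_K)\|\le\epsilon$. If $K=0$, then $N_\epsilon=1$.
\end{proof}

\begin{proposition}\label{upperFD}
On $\cF(\ell,L,\Delta)$, using only function values, there is
\begin{itemize}
\item[(i)] a deterministic algorithm with $N_\epsilon\le1+3(n+1)L\Delta/\epsilon^2$, if $L<\infty$;
\item[(ii)] a randomized algorithm with $\E N_\epsilon\le1+6n\ell\Delta/\epsilon^2$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $g_i$ be the forward difference at $x$ along $e^i$ with increment $\epsilon/(\ell\sqrt n)$. Then
$|g_i-\nabla_if(x)|\le\epsilon/(2\sqrt n)$. Suppose that $\|\nabla f(x)\|>\epsilon$.

For (i), the step $-g/L$ costs $n+1$ evaluations. It lowers $f$ by at least
$(\|\nabla f(x)\|^2-\|g-\nabla f(x)\|^2)/(2L)\ge\epsilon^2/(3L)$.

For (ii), draw $i$ uniformly and take the step $-g_ie^i/\ell$, which costs two evaluations. The decrease
is at least $(\nabla_if(x)^2-(g_i-\nabla_if(x))^2)/(2\ell)$, whose mean is at least
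$\epsilon^2/(3n\ell)$. By optional stopping, the expected number of steps before
$\|\nabla f\|\le\epsilon$ is at most $3n\ell\Delta/\epsilon^2$.
\end{proof}

\section{A family of hard functions}\label{sec:hard}

We attach a function to each node of a complete binary tree. Its gradient can be small only near a
hidden \emph{exit}. At a leaf, moving along a hidden direction turns on a ramp that leads to the exit.
At an inner node, the exit of the left child turns that child off and turns the right child on. The
exit of the right child then turns on a ramp to the exit of the parent.

A node of height $j$ accounts for a drop of order $2^j$. Its exit will have width $2^{2j/3}$, which is
large enough for the curvatures to be summable over $j$. Its ramp will have length of order $2^{3j/4}$,
which is small enough for the ramps to change the total drop only by a constant factor.

From now on $C$ denotes absolute constants, which may change from line to line. For $j\ge0$ let
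\[
\sigma_j=j+1,\qquad W_j=2^{2j/3},\qquad\rho_j=16\cdot2^{3j/4}.
\]
Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on
$[1,\infty)$. The \emph{gates} are
\[
a_j(r)=\psi(r/W_j-2),\qquad b_j(r)=1-\psi(r/W_j-1).
\]
So $a_j$ rises from $0$ to $1$ on $[2W_j,3W_j]$, $b_j$ falls from $1$ to $0$ on $[W_j,2W_j]$, and
$a_jb_j=0$. For $R\ge W_j$ consider the function
\[
r\mapsto-\sigma_j\int_r^\infty\psi\Big(\frac{2t}{W_j}-1\Big)
\Big[1-\psi\Big(\frac{t-R}{W_j}\Big)\Big]\,dt .
\]
It is nondecreasing, with values in $[-2\sigma_jR,0]$. It is constant for $r\le W_j/2$, has slope
$\sigma_j$ on $[W_j,R]$, and vanishes for $r\ge R+W_j$. We call it the \emph{short ramp} $\hat h_j$
when $R=3W_j$, and the \emph{long ramp} $h_j$ when $R=3\rho_j$. Finally, let
\[
D_0=198,\qquad D_{j+1}=2D_j+12\sigma_jW_j+6\sigma_{j+1}\rho_{j+1}.
\]
Since $W_j\le\rho_j$ and $\sum_j2^{-j}\sigma_j\rho_j<\infty$, we have $D_j\le C2^j$.

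In a complete binary tree, write $|v|$ for the height of the node $v$, so that leaves have height $0$.
Give each node a real variable $r_v$, and each leaf a second real variable $y_v$. We define a function
$G_j$ of the variables of the tree of height $j$. For $j=0$,
\[
G_0(y,r)=\int_0^y\psi(3-|t|)\,dt+\psi(y-1)\big(h_0(r)+96\big)+\psi(-y-1)\,h_0(r)-99 .
\]
To pass from $j$ to $j+1$, put
\[
\Lambda_j(G,r,H)=a_j(r)(G+D_j)-D_j+\hat h_j(r)+b_j(r)H .
\]
Let $G'$ and $G''$ be copies of $G_j$ on the left and right subtrees. Let $r'$ and $r''$ be the
variables of their roots, and $r$ that of the new root. Then
\begin{equation}\label{rec}
G_{j+1}=\Lambda_j\big(G',r',\Lambda_j(G'',r'',h_{j+1}(r))\big).
\end{equation}
We call a function of these variables \emph{steep} at a point if its derivative with respect to some
$y_v$ is at least $1$, or its derivative with respect to some $r_v$ is at least $\sigma_{|v|}$.

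\begin{proposition}\label{tree}
For every $j\ge0$ the following hold.
\begin{itemize}
\item[(i)] $-D_j\le G_j\le0$, and $G_j$ is nondecreasing in each variable.
\item[(ii)] At each point, $\partial G_j/\partial y_v\ne0$ for at most one leaf. For each height $i<j$,
$\partial G_j/\partial r_v\ne0$ for at most one left child and at most one right child of height $i$.
\item[(iii)] If $r_v\le3\rho_{|v|}$ for all $v$, and $r_v\ge W_j$ for the root, then $G_j$ is steep.
\end{itemize}
\end{proposition}

\begin{proof}
\underline{Height $0$}. The integral lies in $[-3,3]$, $h_0$ lies in $[-96,0]$, and at most one of
$\psi(y-1)$ and $\psi(-y-1)$ is nonzero. This gives the range. Moreover $\partial G_0/\partial r\ge0$
and
\[
\frac{\partial G_0}{\partial y}=\psi(3-|y|)+\psi'(y-1)(h_0+96)-\psi'(-y-1)h_0\ge\psi(3-|y|).
\]
So $\partial G_0/\partial y\ge1$ if $|y|\le2$. If $|y|\ge2$ and $W_0\le r\le3\rho_0$, then
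$\partial G_0/\partial r=h_0'(r)=\sigma_0$. Claim (ii) is trivial.

\underline{Inductive step}. Let $G$ be a copy of $G_j$ with root variable $r$. Let $H\le0$ be a
function of other variables, nondecreasing in each. Then $\Lambda=\Lambda_j(G,r,H)$ has values in
$[-D_j-6\sigma_jW_j+\inf H,\,0]$, and
\begin{equation}\label{gradlink}
\nabla\Lambda=a_j(r)\nabla G+b_j(r)\nabla H+\nu\,\nabla r,\qquad
\nu=a_j'(r)(G+D_j)+\hat h_j'(r)+b_j'(r)H .
\end{equation}
All three terms of $\nu$ are nonnegative. Applying these facts twice in (\ref{rec}) proves (i).

For (ii), use (\ref{gradlink}) and $a_jb_j=0$. If $b_j(r')=0$, the gradient of $G_{j+1}$ is a multiple
of $\nabla G'$ except in the component $r'$. If $a_j(r')=0$, it is a multiple of $\nabla G''$ except in
the components of the root and its two children. In both cases (ii) follows from the inductive
hypothesis.

For (iii), suppose that $r_v\le3\rho_{|v|}$ for all $v$ and that $H$ is steep. We claim that $\Lambda$
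is steep. No cancellation can occur in (\ref{gradlink}), since all components are nonnegative. If
$r\ge3W_j$, then $a_j(r)=1$ and $G$ is steep by induction. If $W_j\le r\le3W_j$, then
$\nu\ge\hat h_j'(r)=\sigma_j$. If $r\le W_j$, then $b_j(r)=1$. This proves the claim. The ramp
$h_{j+1}$ is steep on $[W_{j+1},3\rho_{j+1}]$, so two applications of the claim give (iii).
\end{proof}

The variable $r_v$ enters $G_j$ only through gates and ramps, and these are constant for
$r_v\le W_{|v|}/2$. Substituting Euclidean norms for the $r_v$ therefore gives a $C^\infty$ function.
Next we show that its curvature does not grow with the height.

\begin{proposition}\label{curv}
Let $r_v(t)=\|\xi_v+t\eta_v\|$, where $\xi_v,\eta_v$ are vectors of any dimension and
$\|\eta_v\|\le1$. Let each $y_v(t)$ be affine with slope in $[-1,1]$. Then the second derivative of
$G_j$ with respect to $t$ is bounded in absolute value by an absolute constant.
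\end{proposition}

\begin{proof}
For a function $\varphi$ of $t$, write $|\varphi|_1=\sup|\varphi'|$ and $|\varphi|_2=\sup|\varphi''|$.
Where $r_v>0$, its first and second derivatives are at most $1$ and $1/r_v$ in absolute value. Hence,
as functions of $t$, the gates of height $j$ satisfy $|\cdot|_1\le C/W_j$ and $|\cdot|_2\le C/W_j^2$.
Both ramps of height $j$ satisfy
\[
|\cdot|_1\le\sigma_j\le C2^{j/3},\qquad|\cdot|_2\le C\sigma_j/W_j\le C2^{-j/3}.
\]
In particular $|G_0|_1,|G_0|_2\le C$.

In both uses of $\Lambda_j$ in (\ref{rec}), $|G+D_j|$ and $|H|$ are at most $D_{j+1}\le C2^j$. Also
$a_j+b_j\le1$. The product rule gives
\begin{align*}
|\Lambda_j(G,r,H)|_1&\le\max\{|G|_1,|H|_1\}+C2^{j/3},\\
|\Lambda_j(G,r,H)|_2&\le\max\{|G|_2,|H|_2\}+C2^{-2j/3}\max\{|G|_1,|H|_1\}+C2^{-j/3}.
\end{align*}
Let $S_j$ and $T_j$ be the suprema of $|G_j|_1$ and $|G_j|_2$ over all curves as in the statement. The
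first inequality gives $S_{j+1}\le S_j+C2^{j/3}$, so $S_j\le C2^{j/3}$. Inserting this in the second
gives $T_{j+1}\le T_j+C2^{-j/3}$. Hence $T_j$ is bounded.
\end{proof}

We now place the tree in $\R^n$. Fix integers $P$ and $J$ with
\begin{equation}\label{range}
1\le P\le n,\qquad 1\le J+1\le n/400,
\end{equation}
and assume $n\ge n_0$ for a large absolute constant $n_0$. The tree will have height $J$, and $P$ will
be the number of queries absorbed by one leaf. Let
\[
\mu=\lceil\log_2(16P)\rceil,\qquad s=\Big\lfloor\frac{n}{96\mu}\Big\rfloor,\qquad
m_j=24+\Big\lceil\frac{12\mu}{12+j}\Big\rceil,\qquad s_j=\Big\lceil\frac{s}{\sigma_j^2}\Big\rceil .
\]
For $n_0$ large we have $s\ge n/(192\mu)\ge1$.

For each $j=0,\dots,J$ we define a left and a right \emph{register}. Each is a linear map
$w:\R^n\to\R^{m_j}$ whose components are sums of $s_j$ coordinates of $x$, divided by $\sqrt s$. No
coordinate is used twice, within a register or across registers. Since $m_j\le7\mu$ and
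$m_j\le25+12\mu/(12+j)$, the number of coordinates needed is
\[
\sum_{j=0}^J2m_js_j\le14\mu s\sum_{j\ge0}\sigma_j^{-2}+\sum_{j=0}^J2m_j
\le24\mu s+50(J+1)+24\mu\ln n\le\frac n2
\]
for $n_0$ large. Viewing $w$ as a matrix, $ww^T=(s_j/s)I$. Hence
\begin{equation}\label{reg}
\|w(d)\|\le\|d\|,\qquad\|w(e^i)\|\le1/\sqrt s,\qquad\|w^T\xi\|\ge\|\xi\|/\sigma_j .
\end{equation}
Let $B$ be the set of the remaining coordinates, so that $|B|\ge n/2$. Let $U$ be the set of unit
vectors $u$ supported on $B$ with $\|u\|_\infty\le2/\sqrt n$. Note that $2/\sqrt n\le1/\sqrt s$.

Let $Z_j$ be a maximal subset of $\{p\in\R^{m_j}:\|p\|\le\rho_j\}$ whose points are at mutual distance
at least $8W_j$. The balls of radius $8W_j$ centered at $Z_j$ cover that set. Comparing volumes,
\begin{equation}\label{pack}
|Z_j|\ge\Big(\frac{\rho_j}{8W_j}\Big)^{m_j}=2^{(1+j/12)m_j}\ge16P\,4^j .
\end{equation}

A node $v$ uses the left or right register of height $|v|$, according to whether it is a left or a
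right child. The root $o$ uses the left one. Call this register $w_v$. An \emph{instance} is a choice of
a center $p_v\in Z_{|v|}$ for each node and a direction $u_v\in U$ for each leaf. Given an instance, put
\[
r_v(x)=\|w_v(x)-p_v\|,\qquad y_v(x)=u_v^Tx .
\]
Let $g_v(x)$ be $G_{|v|}$ evaluated at these quantities on the subtree rooted at $v$. The \emph{exit}
of $v$ is the set $\{x:r_v(x)<4W_{|v|}\}$. By the spacing of $Z_{|v|}$,
\begin{equation}\label{one}
\mbox{a given point $x$ lies in the exit of $v$ for at most one choice of }p_v .
\end{equation}
The hard function is
\[
F=g_o+\Phi,\qquad\Phi(x)=\sum_{j=0}^J\ \sum_{w\ \text{of height }j}\phi_j(\|w(x)\|),\qquad
\phi_j(t)=\sigma_j\int_0^t\psi(\tau/\rho_j-1)\,d\tau .
\]
The confining term $\Phi$ does not depend on the instance.

\begin{proposition}\label{inst}
There is an absolute constant $C_0\ge1$ such that, for every instance, $F$ is $C^\infty$ and
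\begin{itemize}
\item[(i)] $F(0)-\inf F\le C_02^J$;
\item[(ii)] $\|\nabla^2F(x)\|\le C_0$ and $|\nabla^2_{ii}F(x)|\le C_0/s$ for all $x$ and $i$;
\item[(iii)] $\|\nabla F(x)\|\ge1$ for every $x$ outside the exit of the root.
\end{itemize}
\end{proposition}

\begin{proof}
Claim (i) follows from $-D_J\le g_o\le0$ and $\Phi\ge\Phi(0)=0$.

For (ii), let $d$ satisfy $\|w(d)\|\le1$ for all registers and $|u_v^Td|\le1$ for all leaves.
Proposition \ref{curv} gives $|d^T\nabla^2g_o\,d|\le C$. Since $\phi_j$ vanishes on $[0,\rho_j]$, we
also have $|d^T\nabla^2\Phi\,d|\le C\sum_j\sigma_j/\rho_j\le C$. By (\ref{reg}) and the definition of
$U$, we may take for $d$ any unit vector, and also $\sqrt s\,e^i$. This proves (ii).

For (iii), fix $x$ and a register $w$ of height $j$. By Proposition \ref{tree}(ii), at most one node
$v$ using $w$ has $\partial G_J/\partial r_v\ne0$. The part of $\nabla F(x)$ on the coordinates of $w$
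is therefore $w^T(\xi+\zeta)$, where
\[
\xi=\frac{\partial G_J}{\partial r_v}\,\frac{w(x)-p_v}{\|w(x)-p_v\|},\qquad
\zeta=\phi_j'(\|w(x)\|)\,\frac{w(x)}{\|w(x)\|}.
\]
Here $\xi=0$ if there is no such node, and $\zeta=0$ if $\|w(x)\|\le\rho_j$. If both are nonzero, then
$\|w(x)\|>\rho_j\ge\|p_v\|$, so $w(x)^T(w(x)-p_v)\ge0$. Thus $\xi^T\zeta\ge0$ in all cases, and
(\ref{reg}) gives
\begin{equation}\label{block}
\|\nabla F(x)\|\ge\max\{\|\xi\|,\|\zeta\|\}/\sigma_j .
\end{equation}

\underline{Case 1: some register of some height $j$ has $\|w(x)\|\ge2\rho_j$}. Then
$\|\zeta\|=\sigma_j$, and (\ref{block}) applies.

\underline{Case 2: there is no such register}. Then $r_v(x)\le3\rho_{|v|}$ for all $v$, and
$r_o(x)\ge4W_J$. By Proposition \ref{tree}(iii), $G_J$ is steep. If
$\partial G_J/\partial r_v\ge\sigma_{|v|}$ for some node, apply (\ref{block}) to $w_v$. Otherwise
$\partial G_J/\partial y_v\ge1$ for some leaf. By Proposition \ref{tree}(ii), the part of $\nabla F(x)$
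on $B$ is then exactly $(\partial G_J/\partial y_v)u_v$, which has norm at least $1$.
\end{proof}

\section{Lower complexity bounds in the non-convex case}\label{sec:lower}

It remains to keep an algorithm out of the exit of the root. We say that a query \emph{misses} $v$ if
its point lies outside the exit of $v$. First we show that the delays caused by two sibling nodes add
up.

\begin{proposition}\label{splice}
Let $v$ have left child $v'$ and right child $v''$, both of height $j$. Fix the centers and directions
in the subtree of $v'$. Suppose that the first $N'$ queries of a deterministic algorithm $\cA$, run on
$g_{v'}$, miss $v'$. Then there is a deterministic algorithm $\cA'$, using the same type of queries,
with the following property.

For any centers and directions in the subtree of $v''$, and any $N''$ such that the first $N''$ queries
of $\cA'$ on $g_{v''}$ miss $v''$, the first $N'+N''$ queries of $\cA$ on $g_v$ do not depend on $p_v$.
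\end{proposition}

\begin{proof}
For $r\ge4W_j$ we have $a_j=1$ and $b_j=\hat h_j=0$, and the derivatives of these three functions
vanish. So for any smooth $H:\R^n\to\R$,
\begin{equation}\label{blind}
\Lambda_j(g_{v'},r_{v'},H)\mbox{ and }g_{v'}\mbox{ have the same value and gradient outside the exit
of }v'.
\end{equation}
The same holds for $v''$. Hence, when $\cA$ is run on $\Lambda_j(g_{v'},r_{v'},H)$, its first $N'$
queries and their answers do not depend on $H$.

Given an oracle for $H$, let $\cA'$ continue this run from query $N'+1$. It passes each query of $\cA$
to $H$, and computes the answer for $\Lambda_j(g_{v'},r_{v'},H)$ by the product rule. By (\ref{rec}),
the run of $\cA$ on $g_v$ corresponds to $H=\Lambda_j(g_{v''},r_{v''},h_{j+1}(r_v))$. By (\ref{blind})
for $v''$, the first $N''$ queries of $\cA'$ on this $H$ are the same as on $g_{v''}$. They do not
involve $p_v$.
\end{proof}

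\begin{proposition}\label{det}
Suppose that $(q+1)P\le n/4$. For every node $v$ and every deterministic algorithm $\cA$ using
$q$-queries, the centers and directions in the subtree of $v$ can be chosen so that the first
$P2^{|v|}$ queries of $\cA$ on $g_v$ miss $v$.
\end{proposition}

\begin{proof}
We use induction on the height.

\underline{Leaves}. Answer the first $P$ queries of $\cA$ with the value $-99$ and zero directional
derivatives. These queries contain at most $(q+1)P\le n/4$ vectors, counting both points and
directions. Let $V$ be the space of vectors supported on $B$ and orthogonal to all of them. Then
$\dim V\ge n/4$.

A vertex of the polytope $V\cap[-1,1]^n$ has at least $\dim V$ active constraints, that is, at least
$n/4$ entries equal to $\pm1$. Normalizing it gives a vector $u_v\in U\cap V$. Wherever $u_v^Tx=0$ we
have $g_v(x)=-99$ and $\nabla g_v(x)=u_v$, for any $p_v$. So the answers given are the true answers for
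$g_v$. By (\ref{pack}) and (\ref{one}), some $p_v\in Z_0$ makes all $P$ queries miss $v$.

\underline{Inner nodes}. Let $|v|=j+1$ and $N'=N''=P2^j$. Apply the inductive hypothesis to $v'$ and
$\cA$, and then to $v''$ and the algorithm $\cA'$ of Proposition \ref{splice}. The first $P2^{j+1}$
queries of $\cA$ on $g_v$ are now determined, whatever $p_v$ is. By (\ref{pack}) and (\ref{one}), some
$p_v\in Z_{j+1}$ makes all of them miss $v$.
\end{proof}

The choice of $u_v$ above needs advance knowledge of the queries. Against a randomized algorithm we
give it up, and each leaf absorbs only one query.

\begin{proposition}\label{rand}
Let $P=1$, fix any directions in $U$, and draw the centers $p_v\in Z_{|v|}$ independently and uniformly.
Run a deterministic algorithm $\cA$ with $n$-queries on $g_v$. Let $N$ be the largest integer in
$[0,2^{|v|}]$ such that the first $N$ queries miss $v$. Then $\E N\ge\frac78\,2^{|v|}$.
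\end{proposition}

\begin{proof}
Let $\pi_j=\prod_{i=0}^j(1-2^{-i}/16)$, so that $\pi_j\ge7/8$. We show by induction that
$\E N\ge\pi_j2^j$ for all nodes of height $j$ and all algorithms. At a leaf, the first query is fixed.
By (\ref{pack}) and (\ref{one}), it misses $v$ with probability at least $15/16$.

Let $|v|=j+1$, and let $N'$ be the corresponding number for $\cA$ on $g_{v'}$. Condition on the subtree
of $v'$. This determines $N'$ and the algorithm $\cA'$ of Proposition \ref{splice}. Let $N''$ be the
corresponding number for $\cA'$ on $g_{v''}$. The subtrees are independent, so
$\E(N'+N'')\ge\pi_j2^{j+1}$.

Given both subtrees, the first $N'+N''\le2^{j+1}$ queries of $\cA$ on $g_v$ do not depend on $p_v$. They
all miss $v$ with conditional probability at least $1-2^{j+1}/|Z_{j+1}|\ge1-2^{-j-1}/16$. In that event
$N\ge N'+N''$. Hence $\E N\ge\pi_{j+1}2^{j+1}$.
\end{proof}

We can now prove the main result.

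\begin{theorem}\label{main}
There are absolute constants $\kappa>0$ and $n_0$ such that the following hold for all $n\ge n_0$,
$\ell,\Delta,\epsilon>0$ and $L\in(0,\infty]$.
\begin{itemize}
\item[(i)] Let $0\le q\le n/4-1$, and put
\[
P=\Big\lfloor\frac{n}{4(q+1)}\Big\rfloor,\qquad M=\min\Big\{L,\ \frac{n\ell}{\log_2(2P)}\Big\}.
\]
Suppose that $\kappa^{-1}\le M\Delta/\epsilon^2\le2^{\kappa n}$. For every deterministic algorithm
$\cA$ using $q$-queries there is a $C^\infty$ function $f\in\cF(\ell,L,\Delta)$ with
\[
N_\epsilon(\cA,f)\ge\kappa\,P\,\frac{M\Delta}{\epsilon^2}.
\]
\item[(ii)] Put $M=\min\{L,n\ell\}$ and suppose that $\kappa^{-1}\le M\Delta/\epsilon^2\le2^{\kappa n}$.
For every randomized algorithm $\cA$, even one using full gradients, there is a $C^\infty$ function
$f\in\cF(\ell,L,\Delta)$ with
\[
\E N_\epsilon(\cA,f)\ge\kappa\,\frac{M\Delta}{\epsilon^2}.
\]
\end{itemize}
\end{theorem}

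\begin{proof}
In (ii) take $P=1$, so that $M$ is given by the same formula in both parts. Let
$\kappa=10^{-4}C_0^{-2}$, define $\mu$ and $s$ as in Section \ref{sec:hard}, and put
$M'=\min\{L,s\ell\}$. We have $\log_2(2P)\le\mu\le5\log_2(2P)$ and $n/(192\mu)\le s\le n/\mu$. Hence
$M/960\le M'\le M$. Let $J$ be the integer with
\[
2^J\le\frac{M'\Delta}{4C_0^2\epsilon^2}<2^{J+1}.
\]
The assumed range of $M\Delta/\epsilon^2$ gives $0\le J\le\kappa n$, so (\ref{range}) holds for $n_0$
large. Moreover
\begin{equation}\label{count}
\frac78\,2^J\ge\frac78\cdot\frac{M\Delta}{7680\,C_0^2\epsilon^2}\ge\kappa\frac{M\Delta}{\epsilon^2}.
\end{equation}
For each instance define
\[
f(x)=2\epsilon\lambda\,F(x/\lambda),\qquad\lambda=2C_0\epsilon/M'.
\]
By Proposition \ref{inst},
\[
\|\nabla^2f\|\le M'\le L,\qquad|\nabla^2_{ii}f|\le M'/s\le\ell,\qquad
f(0)-\inf f\le4C_0^2\epsilon^22^J/M'\le\Delta .
\]
So $f\in\cF(\ell,L,\Delta)$. Also $\|\nabla f(x)\|\ge2\epsilon$ whenever $x/\lambda$ lies outside the
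exit of the root.

The scaling and $\Phi$ do not depend on the instance. An algorithm for $f$ thus induces an algorithm
for $g_o$, which queries $x/\lambda$ in place of $x$. In (i), Proposition \ref{det} gives an instance
with $N_\epsilon>P2^J$. In (ii), apply Proposition \ref{rand} to each realization of $\cA$ and average.
Some instance then has $\E N_\epsilon\ge\frac78\,2^J$. Both claims follow from (\ref{count}).
\end{proof}

Let ${\cal N}^{\rm det}$ be the infimum, over deterministic algorithms using function values, of the
supremum of $N_\epsilon$ over $\cF(\ell,L,\Delta)$. Define ${\cal N}^{\rm rand}$ in the same way with
randomized algorithms and $\E N_\epsilon$.

\begin{corollary}\label{cor}
Let $L\in[n\ell,\infty]$, let $n$ exceed a suitable absolute constant, and suppose that
$1\le\ell\Delta/\epsilon^2\le2^{\kappa n/2}$. Then
\[
\frac1C\,\frac{n^2\ell\Delta}{\epsilon^2\log n}\le{\cal N}^{\rm det}\le
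C\,\frac{n^2\ell\Delta}{\epsilon^2},\qquad
\frac1C\,\frac{n\ell\Delta}{\epsilon^2}\le{\cal N}^{\rm rand}\le C\,\frac{n\ell\Delta}{\epsilon^2}.
\]
The modified LAM attains the deterministic upper bound. All four bounds remain true if each evaluation
also returns one directional derivative.
\end{corollary}

\begin{proof}
The upper bounds follow from Proposition \ref{upperLAM}, with $c=\theta=\delta=1/2$, and from
Proposition \ref{upperFD}(ii). For $q\in\{0,1\}$ we have $n/16\le P\le n/4$ in Theorem
\ref{main}(i). In both parts of the theorem, $n\ell/\log_2n\le M\le n\ell$. So $M\Delta/\epsilon^2$
lies between $n/\log_2n$ and $n2^{\kappa n/2}$, and the theorem applies for large $n$.
\end{proof}

\noindent{\bf Remark.} {\em For general $L$, in the range of Theorem \ref{main}(i) with $q=0$, the
theorem and Propositions \ref{upperLAM} and \ref{upperFD}(i) give
\[
\frac nC\min\Big\{L,\frac{n\ell}{\log_2n}\Big\}\frac{\Delta}{\epsilon^2}\le{\cal N}^{\rm det}\le
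Cn\min\{L,n\ell\}\frac{\Delta}{\epsilon^2}.
\]
The two sides agree up to a constant when $L\le n\ell/\log_2n$. In that case a deterministic algorithm
gains nothing from $\ell$ being smaller than $L$, while a randomized one gains the factor $L/\ell$.}

\section{Conclusions}\label{sec:concl}

Under coordinate-wise smoothness, no deterministic algorithm improves the
$\cO(n^2\ell\Delta\epsilon^{-2})$ bound of the modified LAM by more than a factor of order $\log n$.
This holds whatever directions, step sizes, extrapolation rules or models it uses. Randomized
algorithms need exactly the order $n\ell\Delta\epsilon^{-2}$. The advantage of random directions,
suggested by comparing the upper bounds of \cite{vicente} and \cite{grvz}, is therefore a property of
the problem class. In particular, randomized coordinate descent cannot be derandomized on non-convex
functions without losing a factor of almost $n$.

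The choice of class matters. If smoothness is measured only by the global constant $L$, finite
differences achieve $\cO(nL\Delta\epsilon^{-2})$, and we do not claim that a bound of order
$n^2L\Delta\epsilon^{-2}$ is optimal. We have not tried to optimize the constants, and $n_0$ is large.

Two questions remain open. The first is whether the factor $\log n$ can be removed. It appears because
the exit of a leaf must avoid a number of queries proportional to $n$, for which we use a register of
dimension about $\log n$. The second is whether the lower bound persists for fixed $n$ as
$\epsilon\to0$. Each height of the tree uses its own coordinates, so our proof needs $n$ to be at least
a constant multiple of $\log(\ell\Delta/\epsilon^2)$.

\end{document}
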